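\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hle}{\mathsf{H}_{\leq}}
\newcommand{\Hge}{\mathsf{H}_{\geq}}
\newcommand{\Tle}{\mathsf{T}_{\leq}}
\newcommand{\Tge}{\mathsf{T}_{\geq}}
\newcommand{\pf}{\noindent\textsc{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\refitem}[1]{\par\smallskip\noindent\textsc{#1}}

\begin{document}

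\begin{center}
{\LARGE\textsc{Is the Mean Duration Finite? A Finite-Sample Valid and Efficient Test for Autoregressive Conditional Durations}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\textsc{Abstract}
\end{center}

{\small In the autoregressive conditional duration (ACD) model of order $(1,1)$, a finite stationary mean requires $\alpha+\beta<1$. Existing tests of this restriction rest on pointwise asymptotics. We show that the likelihood ratio test of $\alpha+\beta=1$, with its usual initialization, has size tending to one when $\alpha$ may be arbitrarily small, even for stationary durations with exponential innovations.

We then construct a test of $\alpha+\beta\leq1$ whose size is at most the nominal level for every observation span. It requires only that the innovations be i.i.d.\ and positive with mean one. Their law, the parameters and the initial value are otherwise arbitrary. The guarantee costs no power to first order. At a stationary integrated ACD process with interior parameters, and under moment and smoothness conditions on the innovations, the test attains the semiparametric local power bound. It is then strictly more powerful than the quasi-likelihood $t$ test, unless the innovations are gamma distributed.

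The reverse null $\alpha+\beta\geq1$ behaves differently. If the innovation law is unrestricted, no valid test of it has power against a finite-mean process with $\alpha>0$. Given a bound on the third moment of the innovations, we obtain a test with the same validity and efficiency.}

\section{Introduction}

Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025a) showed that likelihood theory for the ACD model of Engle and Russell (1998) depends on the tail index of the durations, because the number $n(t)$ of durations in a span $[0,t]$ is random. Cavaliere, Mikosch, Rahbek and Vilandt (2025b), henceforth CMRV, treat the integrated (IACD) case. They prove that the quasi-maximum likelihood estimator (QMLE) is asymptotically Gaussian at rate $\sqrt{t/\log t}$. They then use this to address the question that motivates the theory: do durations have a finite mean?

With $x_i=\psi_i\eps_i$ and $\psi_{i+1}=\omega+\alpha x_i+\beta\psi_i$, the question is on which side of one $\alpha+\beta$ lies. The $t$ and likelihood ratio tests of CMRV have the right limiting rejection probability at each fixed IACD process. This says little about a given span. In their simulations with exponential innovations and $\alpha=0.15$, the $5\%$ likelihood ratio test rejects a true null $34\%$ of the time at a median of $100$ durations, and $16.5\%$ of the time at $500$. Four of their five empirical estimates of $\alpha$ are below $0.15$. We show that no span is long enough to remove the problem for all $\alpha$: the size of the test tends to one (Theorem~\ref{thm:LR}).

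One would like a test whose level holds at the span actually observed, without knowledge of the innovation law. There are three difficulties. The sample size is determined by the data. The conditional duration is latent, and its parameters may be arbitrarily weakly identified. Finally, $\alpha+\beta=\E[\alpha\eps_i+\beta]$ is the mean of an unknown law, and hypotheses about such means are often untestable (Bahadur and Savage, 1956).

Our main result is that such a test exists and loses no power to first order.
\begin{itemize}
\item[(i)] We construct a test of $\alpha+\beta\leq1$ with level $\eta$ for every $t>0$, every initial value and every law of the i.i.d.\ positive, unit-mean innovations (Theorem~\ref{thm:size}).
\item[(ii)] Under the stationarity, moment and smoothness conditions of Assumption~R below, the test is consistent against $\alpha+\beta>1$. At an IACD process satisfying these conditions it attains the semiparametric local power bound (Theorems~\ref{thm:power} and~\ref{thm:bound}). Its local power exceeds that of the $t$ test of CMRV unless the innovations are gamma distributed, in which case the two are equal.
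\item[(iii)] The null $\alpha+\beta\geq1$, on which CMRV focus, cannot be tested at this level of generality (Theorem~\ref{thm:imp}). Given a known bound on $\E[\eps_i^3]$, the analogues of (i) and (ii) hold for it.
\end{itemize}
The test is a bet against the null, so that its validity is unaffected by the random sample size. To be efficient, the bet must be tuned to the final number of observations before they have arrived. This is possible because $n(t)$ obeys a law of large numbers in the IACD case although the mean is infinite. That law is Lemma~2.1 of CMRV, and we prove a version with a rate.

We know of no earlier test of this hypothesis, for ACD or GARCH models, that is both valid in finite samples under an unknown innovation law and efficient. The moment tests of Francq and Zako\"{\i}an (2022) for GARCH are asymptotic. So are the intervals of Striaukas and Roth (2026), which concern covariate effects under calendar-time sampling. Maximized Monte Carlo tests (Dufour, 2006) need a parametric family of laws. Luger (2012) and Cs\'aji (2016) obtain finite-sample inference on GARCH parameters by resampling residuals. Independence of the residuals does not by itself determine $\alpha+\beta$, since it survives a common rescaling of $\omega$, $\alpha$ and the initial value. Semiparametric efficiency with a deterministic sample size is studied by Drost and Klaassen (1997) and Drost and Werker (2004), and our power bound is the calendar-time form of their calculation.

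The construction combines several known ideas. Testing by nonnegative supermartingales goes back to Ville (1939); see Waudby-Smith and Ramdas (2024). Hedging a Gaussian payoff through the heat equation is from Shafer and Vovk (2001), and Koning and van Meer (2025) show that a sequential test can reproduce a fixed-horizon one. Nuisance parameters are confined to a confidence set, as in Berger and Boos (1994). That set is built by comparison with a pilot fit, in the spirit of Wasserman, Ramdas and Balakrishnan (2020). The score function is estimated by the criterion of Cox (1985).

Section~\ref{sec:model} gives the model and the two negative results. Section~\ref{sec:main} presents the tests and their properties, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{The ACD Model}\label{sec:model}

Let
\begin{equation}\label{eq:model}
x_i=\psi_i\eps_i,\qquad \psi_{i+1}=\omega_0+\alpha_0x_i+\beta_0\psi_i,\qquad i\geq1,
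\end{equation}
where $\omega_0>0$ and $\alpha_0,\beta_0\geq0$. The $\eps_i$ are i.i.d.\ and strictly positive with $\E[\eps_i]=1$. The initial value $\psi_1>0$ is unobserved and independent of them. We write $\mathcal{P}$ for the set of all such specifications, $\theta_0=(\omega_0,\alpha_0,\beta_0)'$, $A_i=\alpha_0\eps_i+\beta_0$ and $\F_i=\sigma(\psi_1,\eps_1,\dots,\eps_i)$. With $T_j=x_1+\dots+x_j$ and $n(t)=\max\{j\geq0:T_j\leq t\}$, the data are $x_1,\dots,x_{n(t)}$.

We fix a level $\eta\in(0,1/2)$, put $q_\eta=\Phi^{-1}(1-\eta)$, and consider
\[
\Hle:\ \alpha_0+\beta_0\leq1\qquad\text{and}\qquad\Hge:\ \alpha_0+\beta_0\geq1 .
\]
Every stationary specification with finite mean belongs to $\Hle$. A rejection of $\Hle$ is therefore evidence of an infinite mean.

\subsection{Conditions for the power results}

Let $\Theta\subset(0,\infty)\times[0,\infty)\times[0,1)$ be a compact set over which a pilot QMLE is computed. The following assumption is used for power only. The level of our tests does not depend on it, nor on whether $\theta_0\in\Theta$.

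\medskip\noindent\textsc{Assumption R.} \emph{(a) $\theta_0$ is interior to $\Theta$, $\E[\log A_i]<0$, and $\psi_1$ has the stationary law. (b) $\E[\eps_i^3]+\E[\eps_i^{-a}]<\infty$ for some $a>0$. (c) $\log\eps_i$ has a positive, absolutely continuous density $p$ with $I=\int (p')^2/p<\infty$.}

\medskip
Under Assumption R we extend the process to all integers $i$ and include its past in $\F_0$. Put $\sigma^2=\Var[\eps_i]$, $k_i=-(p'/p)(\log\eps_i)$, $g=(0,1,1)'$ and
\[
\bar\psi_i(\theta)=\sum_{j\geq0}\beta^j(\omega+\alpha x_{i-1-j}),\quad
G_i=\frac{\partial\log\bar\psi_i(\theta_0)}{\partial\theta},\quad
\Omega=\E[G_iG_i'],\quad w_i=g'\Omega^{-1}G_i-\alpha_0 .
\]
Since $(\omega_0,\alpha_0,0)G_i=1$, we have $\E[G_i]=\Omega(\omega_0,\alpha_0,0)'$. Hence $\E[w_i]=0$ and $\E[w_i^2]=g'\Omega^{-1}g-\alpha_0^2$.

We use three published facts, each under Assumption R.
\begin{itemize}
\item[(F1)] The exponential QMLE over $\Theta$, computed from a deterministic number $l$ of durations, is $\sqrt l$-consistent (Francq and Zako\"{\i}an, 2004, Theorem 2.2, applied to $\pm\sqrt{x_i}$ with random signs).
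\item[(F2)] If $\alpha_0+\beta_0=1$, then $\PP(\psi_i>z)\sim c_0/z$ with $c_0=\omega_0/\E[A_i\log A_i]$ (Goldie, 1991). In this case we put $N_t=\lfloor t/(c_0\log t)\rfloor$.
\item[(F3)] If $\alpha_0+\beta_0>1$ and $\kappa\in(0,1)$ solves $\E[A_i^\kappa]=1$, then $n(t)/t^\kappa$ converges in law to a strictly positive, finite variable (Cavaliere et al., 2025a; see Section 2.1 of CMRV).
\end{itemize}

\subsection{Two obstacles to testing}

For the first result, let $x_0$ be observed and let $\operatorname{QLR}_t$ be the statistic of CMRV. It is twice the difference between the unrestricted maximum of the exponential log-likelihood and its maximum under $\alpha+\beta=1$, with the recursion started at $\psi_0=x_0$. We take the maxima over $[0,\bar\omega]\times[0,1]^2$, where $\bar\omega>0$.

\begin{theorem}\label{thm:LR}
Let $\mathcal{P}_{\exp}$ be the set of stationary IACD processes with exponential innovations, $0<\omega_0<\bar\omega$ and $0<\alpha_0<1$. For every fixed critical value $q$,
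\[
\sup_{P\in\mathcal{P}_{\exp}}P(\operatorname{QLR}_t>q)\to1\qquad\text{as }t\to\infty .
\]
\end{theorem}

The cause is that IACD processes with small $\alpha_0$ resemble Poisson processes, which the restricted recursion fits badly when started at $x_0$. Related effects are known for unit root tests (Blough, 1992) and weakly identified GARCH models (Ma, Nelson and Startz, 2007). The second obstacle applies to all tests.

\begin{theorem}\label{thm:imp}
Fix $t>0$. If a test rejects with probability at most $\eta$ under every $P\in\mathcal{P}$ with $\alpha_0+\beta_0=1$, then it does so under every $P\in\mathcal{P}$ with $\alpha_0>0$ and $\alpha_0+\beta_0<1$.
\end{theorem}

The proof follows Bahadur and Savage (1956): a rare, large innovation raises $\E[A_i]$ without appearing in the sample. Because $A_i\geq0$, no rare value can lower the mean by much. This asymmetry leaves room for a test of $\Hle$.

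\section{Finite-Sample Valid and Efficient Tests}\label{sec:main}

\subsection{Construction}

We define a test $\Tle$ of $\Hle$ and a test $\Tge$ of $\Hge$. The latter takes as input a number $B\geq1$, meant to bound $\E[\eps_i^3]$. For $\Tle$ set $B=0$.

Let $l$ be the smallest of the numbers $8,16,32,\dots$ for which $T_l\log l\geq t$, and put
\begin{equation}\label{eq:tuning}
L=\log l,\qquad m=lt/T_l,\qquad\gamma=\eta/(5L^{1/5}),\qquad\rho(z)=\frac{z-1}{z+1}.
\end{equation}
The number $m$ is a forecast of $n(t)$. If $n(t)\leq2l$, neither test rejects. Otherwise $l\leq m\leq lL$, and we proceed in three steps.

\medskip\noindent\emph{Step 1: pilot fit from $x_1,\dots,x_l$.}
Let $\tilde\psi_i(\theta)$ be the ACD recursion started at $x_0=\psi_0=x_1$, and let $\hat\theta=(\hat\omega,\hat\alpha,\hat\beta)'$ be the QMLE over $\Theta$. Write $\E_l$ and $\Var_l$ for the sample mean and variance over $l/2<i\leq l$. Put $\hat\eps_i=x_i/\tilde\psi_i(\hat\theta)$, let $\hat s$ solve $\E_l[\rho(\hat\eps_i/\hat s)]=0$, and define, for all $i$,
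\[
\hat\psi_i=\hat s\,\tilde\psi_i(\hat\theta),\qquad\hat Y_i=\log(x_i/\hat\psi_i),\qquad\hat G_i=\partial\log\tilde\psi_i(\hat\theta)/\partial\theta .
\]
With $\hat\Omega=\E_l[\hat G_i\hat G_i']$, let $\hat w_i$ be $g'\hat\Omega^{-1}\hat G_i-\hat\alpha$ clipped to $[-L^2,L^2]$. A generalized inverse is used if needed.

Among the twice differentiable functions $K$ with $|K|,|K'|,|K''|\leq L$, let $\hat K$ minimize $\E_l[K(\hat Y_i)^2-2K'(\hat Y_i)]$ to within $1/l$. Put
\[
\hat k=\frac{\hat K}{\max\{\E_l[\hat K'(\hat Y_i)],1/L\}},\qquad
\hat V=\max\Big\{\hat\alpha^2\,\Var_l[\hat\eps_i]+\E_l[\hat w_i^2]\,\Var_l[\hat k(\hat Y_i)],\ 1/L\Big\}.
\]

\noindent\emph{Step 2: confidence set from $x_{l+1},\dots,x_{2l}$.}
A \emph{candidate} is any $\vartheta=(\omega,\alpha,\beta,\psi)$ with $\omega,\psi>0$ and $\alpha,\beta\geq0$. Let $\psi_i(\vartheta)$ be its recursion started at $\psi_1(\vartheta)=\psi$, and put
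\[
e_i(\vartheta)=x_i/\psi_i(\vartheta),\qquad d_i(\vartheta)=\rho\big(\hat\psi_i/\psi_i(\vartheta)\big).
\]
Let $\C$ be the set of pairs $(\vartheta,\mu)$ with $|\mu|\leq L^2$ such that
\begin{align}
\sum_{i=l+1}^{2l}\Big\{d_i(\vartheta)\rho(e_i(\vartheta))-\frac{d_i(\vartheta)^2}{2L}\Big\}&\leq L\log(1/\gamma),\label{eq:C1}\\
\Big|\frac1l\sum_{i=l+1}^{2l}\hat k(\log e_i(\vartheta))-\mu\Big|&\leq L^2\sqrt{2\log(2/\gamma)/l}.\label{eq:C2}
\end{align}

\noindent\emph{Step 3: betting on the remaining durations.}
For $(\vartheta,\mu)\in\C$ and $i>2l$, let
\begin{equation}\label{eq:Z}
Z_i=\min\{\alpha e_i(\vartheta)+\beta,\,l^{1/3}\}-1+\hat w_i\{\hat k(\log e_i(\vartheta))-\mu\}.
\end{equation}
For $\Tle$ put $z_j=Z_{2l+j}/(m\hat V)^{1/2}$. For $\Tge$ put $z_j=-(Z_{2l+j}+Bl^{-2/3})/(m\hat V)^{1/2}$. In both cases
\[
|z_j|\leq b:=(l^{1/3}+2L^4+B)/(m\hat V)^{1/2}.
\]
Let $S_j=z_1+\dots+z_j$ and $Q_j=z_1^2+\dots+z_j^2$, and define
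\[
U(v,y)=\gamma+\Phi\Big(\frac{y-c_\gamma}{\sqrt{1+2\gamma-v}}\Big),\qquad c_\gamma=\sqrt{1+2\gamma}\;\Phi^{-1}(1-\eta+4\gamma).
\]
The \emph{wealth} starts at $W_0=U(0,0)=\eta-3\gamma$. It evolves as
\begin{equation}\label{eq:W}
W_j=W_{j-1}+\min\{\partial_yU(Q_{j-1},S_{j-1}),\,W_{j-1}/b\}\,z_j
\end{equation}
while $Q_{j-1}\leq1+\gamma$, and stays constant afterwards.

\emph{The test rejects if $\C$ is nonempty and, for every $(\vartheta,\mu)\in\C$, we have $W_j\geq1-\gamma$ for some $j\leq n(t)-2l$.}\footnote{We take measurable versions of $\hat\theta$ and $\hat K$; the latter can be chosen from a countable dense family. The rejection event is formed from projections of Borel sets and is universally measurable.}

The first part of (\ref{eq:Z}) measures $\E[A_i]-1$. The second has conditional mean zero at the true candidate, whatever the quality of the pilot. Its role is to cancel the first-order effect of varying $\vartheta$ over $\C$. The stakes in (\ref{eq:W}) reproduce a payoff close to one when the final value of $S_j$ exceeds $q_\eta$. This is why the Gaussian critical value is recovered.

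\subsection{Size}

\begin{theorem}\label{thm:size}
Let $t>0$ and $P\in\mathcal{P}$.

\emph{(i)} If $\alpha_0+\beta_0\leq1$, then $P(\Tle\text{ rejects})\leq\eta$.

\emph{(ii)} If $\alpha_0+\beta_0\geq1$ and $\E[\eps_i^3]\leq B$, then $P(\Tge\text{ rejects})\leq\eta$.
\end{theorem}

\begin{remark}
Part (i) allows discrete innovations, infinite variance and $\alpha_0=0$. Part (ii) allows explosive processes. By Theorem~\ref{thm:imp}, some restriction on the innovation law is needed in (ii).
\end{remark}

\subsection{Power}

Let $P_0$ be an IACD process satisfying Assumption R, with innovation density $f$. Take $h\in\mathbb{R}^3$ and a bounded function $\chi$ with $\E[\chi(\eps_i)]=\E[\eps_i\chi(\eps_i)]=0$. Let $P_{t,h,\chi}$ have parameter $\theta_0+h/\sqrt{N_t}$, innovation density $f(1+\chi/\sqrt{N_t})$, and the same law of $\psi_1$ as $P_0$. Its value of $\alpha+\beta$ is $1+g'h/\sqrt{N_t}$. Define
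\begin{equation}\label{eq:V}
V=\alpha_0^2\sigma^2+\frac{g'\Omega^{-1}g-\alpha_0^2}{I}.
\end{equation}

\begin{theorem}\label{thm:power}
Let Assumption R hold and let $t\to\infty$.

\emph{(i)} If $\alpha_0+\beta_0>1$, then $\Tle$ rejects with probability tending to one. If $\alpha_0+\beta_0<1$, the same holds for $\Tge$.

\emph{(ii)} If $\alpha_0+\beta_0=1$, then for all $h$ and $\chi$ as above,
\[
P_{t,h,\chi}(\Tle\text{ rejects})\to\Phi\big(g'h/\sqrt V-q_\eta\big).
\]
If also $\E[\eps_i^3]\leq B$, the same holds for $\Tge$ with $-g'h$ in place of $g'h$.
\end{theorem}

No test can guarantee more, even if its level is required only asymptotically and only at $P_0$.

\begin{theorem}\label{thm:bound}
Let Assumption R hold with $\alpha_0+\beta_0=1$. Let $\mathsf{T}_t$ be any tests based on the data in $[0,t]$ with $\limsup_tP_0(\mathsf{T}_t\text{ rejects})\leq\eta$. Then, for every $\delta\neq0$,
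\[
\inf_{(h,\chi):\,g'h=\delta}\ \limsup_{t\to\infty}P_{t,h,\chi}(\mathsf{T}_t\text{ rejects})\leq\Phi\big(|\delta|/\sqrt V-q_\eta\big).
\]
\end{theorem}

\begin{corollary}\label{cor:t}
Under the conditions of Theorem~\ref{thm:power}(ii), the one-sided $t$ tests of CMRV have the local powers stated there with $V$ replaced by $V_Q=\sigma^2g'\Omega^{-1}g$. Moreover,
\[
V_Q-V=(\sigma^2-1/I)(g'\Omega^{-1}g-\alpha_0^2)\geq0,
\]
with equality if and only if $\eps_i$ is gamma distributed.
\end{corollary}

\begin{remark}
Squared GARCH$(1,1)$ returns with nonzero i.i.d.\ innovations satisfy (\ref{eq:model}), and $\Hle$ then contains all stationary models with finite variance. For a deterministic sample size $n$, take for $l$ the largest power of two below $n/\log n$ and $m=n-2l$, and do not reject if $l<8$. The results of this section then hold with $N_t$ replaced by $n$. The proofs are the same, except that Lemma~\ref{lem:horizon} is not needed.
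\end{remark}

\section{Conclusions}\label{sec:conc}

Within the ACD$(1,1)$ model with i.i.d.\ innovations, an infinite mean can be established with a guaranteed error probability at any span and for any innovation law. Under Assumption R this can be done with optimal local power. Establishing a finite mean is harder: it needs prior information on the innovations, and a bound on their third moment suffices.

The power results are pointwise and asymptotic, and the approximations behind them improve only at logarithmic rates. We have not studied finite-sample power or applied the tests to data. Computing them requires a global minimization over five scalars, and a local search does not inherit the guarantee. The choices in (\ref{eq:tuning}) were made to keep the proofs short. Since Theorem~\ref{thm:size} does not use the accuracy of the pilot or of $m$, both can be tuned without affecting the level.

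\section*{References}
{\small
\refitem{Bahadur, R.R. and L.J. Savage} (1956) ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\refitem{Berger, R.L. and D.D. Boos} (1994) ``P Values Maximized over a Confidence Set for the Nuisance Parameter,'' \emph{Journal of the American Statistical Association}, 89, 1012--1016.
\refitem{Blough, S.R.} (1992) ``The Relationship between Power and Level for Generic Unit Root Tests in Finite Samples,'' \emph{Journal of Applied Econometrics}, 7, 295--308.
\refitem{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2024) ``Tail Behavior of ACD Models and Consequences for Likelihood-Based Estimation,'' \emph{Journal of Econometrics}, 238, 105613.
\refitem{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2025a) ``A Comment on: Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data,'' \emph{Econometrica}, 93, 719--729.
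\refitem{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2025b) ``Beyond the Mean: Limit Theory and Tests for Infinite-Mean Autoregressive Conditional Durations,'' arXiv:2505.06190.
\refitem{Cox, D.D.} (1985) ``A Penalty Method for Nonparametric Estimation of the Logarithmic Derivative of a Density Function,'' \emph{Annals of the Institute of Statistical Mathematics}, 37, 271--288.
\refitem{Cs\'aji, B.Cs.} (2016) ``Score Permutation Based Finite Sample Inference for Generalized AutoRegressive Conditional Heteroskedasticity (GARCH) Models,'' \emph{Proceedings of AISTATS}.
\refitem{Drost, F.C. and C.A.J. Klaassen} (1997) ``Efficient Estimation in Semiparametric GARCH Models,'' \emph{Journal of Econometrics}, 81, 193--221.
\refitem{Drost, F.C. and B.J.M. Werker} (2004) ``Semiparametric Duration Models,'' \emph{Journal of Business \& Economic Statistics}, 22, 40--50.
\refitem{Dufour, J.-M.} (2006) ``Monte Carlo Tests with Nuisance Parameters,'' \emph{Journal of Econometrics}, 133, 443--477.
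\refitem{Engle, R.F. and J.R. Russell} (1998) ``Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data,'' \emph{Econometrica}, 66, 1127--1162.
\refitem{Francq, C. and J.-M. Zako\"{\i}an} (2004) ``Maximum Likelihood Estimation of Pure GARCH and ARMA-GARCH Processes,'' \emph{Bernoulli}, 10, 605--637.
\refitem{Francq, C. and J.-M. Zako\"{\i}an} (2022) ``Testing the Existence of Moments for GARCH Processes,'' \emph{Journal of Econometrics}, 227, 47--64.
\refitem{Goldie, C.M.} (1991) ``Implicit Renewal Theory and Tails of Solutions of Random Equations,'' \emph{Annals of Applied Probability}, 1, 126--166.
\refitem{Koning, N.W. and S. van Meer} (2025) ``Anytime Validity Is Free: Inducing Sequential Tests,'' arXiv preprint.
\refitem{Luger, R.} (2012) ``Finite-Sample Bootstrap Inference in GARCH Models with Heavy-Tailed Innovations,'' \emph{Computational Statistics \& Data Analysis}, 56, 3198--3211.
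\refitem{Ma, J., C.R. Nelson and R. Startz} (2007) ``Spurious Inference in the GARCH(1,1) Model When It Is Weakly Identified,'' \emph{Studies in Nonlinear Dynamics \& Econometrics}, 11(1), Article 1.
\refitem{Shafer, G. and V. Vovk} (2001) \emph{Probability and Finance: It's Only a Game!} New York: Wiley.
\refitem{Striaukas, J. and J.G. Roth} (2026) ``Inference for Sparse Autoregressive Conditional Duration Models with Possibly Infinite Mean,'' arXiv:2612.44858.
\refitem{Swensen, A.R.} (1985) ``The Asymptotic Distribution of the Likelihood Ratio for Autoregressive Time Series with a Regression Trend,'' \emph{Journal of Multivariate Analysis}, 16, 54--70.
\refitem{Ville, J.} (1939) \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars.
\refitem{Wasserman, L., A. Ramdas and S. Balakrishnan} (2020) ``Universal Inference,'' \emph{Proceedings of the National Academy of Sciences}, 117, 16880--16890.
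\refitem{Waudby-Smith, I. and A. Ramdas} (2024) ``Estimating Means of Bounded Random Variables by Betting,'' \emph{Journal of the Royal Statistical Society B}, 86, 1--27.
\par}

\appendix
\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\varrho$ denotes such a constant in $(0,1)$. We write w.h.p.\ for ``with probability tending to one''.

\section{Proofs of Theorems \ref{thm:LR}, \ref{thm:imp} and \ref{thm:size}}

\subsection{Proof of Theorem \ref{thm:LR}}

\emph{Poisson data.} First let $x_0,x_1,\dots$ be i.i.d.\ exponential with mean $v\leq\bar\omega$. For a restricted parameter $(\omega,\alpha,1-\alpha)$, let $\phi_i$ be the fitted recursion and $r_i=\log(\phi_i/v)$. Let $D_j$ be its log-likelihood for $j$ observations minus that of $(v,0,0)$. The Hellinger affinity of exponential laws with means $\phi_i$ and $v$ is $1/\cosh(r_i/2)$. Hence
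\[
\exp\Big\{D_j/2+\sum_{i\leq j}\log\cosh(r_i/2)\Big\}
\]
is a martingale with mean one.

W.h.p., $t/(2v)\leq n(t)\leq2t/v$ and $t^{-2}\leq x_i\leq\log^2t$ for $0\leq i\leq n(t)$. On this event $\phi_i\geq t^{-2}$, and the exponent at $j=n(t)$ is $t^C$-Lipschitz in $(\omega,\alpha)$. Apply the maximal inequality on a grid with polynomially many points. We obtain, w.h.p.\ and for all restricted parameters,
\[
D_{n(t)}\leq C\log t-c\sum_{i\leq n(t)}\min(1,r_i^2).
\]

Suppose that $D_{n(t)}\geq-\log t$ for some restricted parameter. The last sum is then at most $C\log t$, so $|r_i|\leq t^{-1/3}$ for all but $o(t)$ indices. A positive fraction of the $x_i$ exceed $3v$. Thus some $i$ has $x_i>3v$ and $|r_i|,|r_{i+1}|\leq t^{-1/3}$. Since $\phi_{i+1}-\phi_i=\omega+\alpha(x_i-\phi_i)$, this forces $\omega+\alpha\leq Ct^{-1/3}$.

It follows that $|\phi_i-x_0|\leq i(\omega+\alpha\log^2t)\to0$ uniformly for $i\leq t^{1/4}$. As $x_0\neq v$ almost surely, the sum is at least a positive multiple of $t^{1/4}$, the multiple depending only on $x_0$ and $v$. This is a contradiction. Hence $\operatorname{QLR}_t\geq2\log t$ w.h.p.

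\emph{Approximation.} Take $\omega_0=\zeta\alpha_0^2$ with $\zeta>0$ fixed, and let $\alpha_0\to0$. The stationary $\psi_0$ is distributed as $\zeta\alpha_0^2\sum_{j\geq0}\Pi_j$, where $\Pi_j=A_1\cdots A_j$ is a martingale with variance $(1+\alpha_0^2)^j-1$. For $a>0$, Doob's inequality gives
\[
\PP\Big(\min_{j\leq a/\alpha_0^2}\Pi_j<1/2\Big)\leq4(e^a-1).
\]
Also $\E[A_i^{1/2}]\leq1-c\alpha_0^2$. Splitting the series into blocks of length $\lceil\alpha_0^{-2}\rceil$ therefore gives $\E[(\alpha_0^2\sum_j\Pi_j)^{1/2}]\leq C$. So, along a subsequence, $\psi_0$ converges in law to $\zeta X$, where $0<X<\infty$ does not depend on $\zeta$.

By Scheff\'e's lemma, $(x_0,\dots,x_j)$ converges in total variation, for each $j$, to variables that are i.i.d.\ exponential with mean $\zeta X$ given $X$. For fixed $t$, the supremum in the theorem is thus at least the rejection probability under this mixture. By the first part, its limit inferior as $t\to\infty$ is at least $\PP(\zeta X\leq\bar\omega)$. Let $\zeta\to0$.\qed

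\subsection{Proof of Theorem \ref{thm:imp}}

Let $\alpha_0>0$ and $\alpha_0+\beta_0<1$, and put $\nu=(1-\beta_0)/\alpha_0>1$. Independently of everything else, let $M_i$ be i.i.d., equal to $1+(\nu-1)/\zeta$ with probability $\zeta$ and to $1$ otherwise. Then $\E[M_i]=\nu$.

The specification with parameter $(\nu\omega_0,\nu\alpha_0,\beta_0)$, innovations $\eps_iM_i/\nu$ and initial value $\nu\psi_1$ lies in $\mathcal{P}$, and $\nu\alpha_0+\beta_0=1$. Its durations equal the original ones before the first $i$ with $M_i\neq1$. The two samples in $[0,t]$ therefore agree with probability at least $\E[(1-\zeta)^{n(t)+1}]$, which tends to one as $\zeta\to0$.\qed

\subsection{Proof of Theorem \ref{thm:size}}

Run the construction on the infinite sequence $(x_i)$. The index $l$ is a finite stopping time, and we condition on $\F_l$. The later innovations are still i.i.d. The quantities $m,\gamma,b,\hat k,\hat V$ are now fixed, while $\hat\psi_i$ and $\hat w_i$ are predictable for $i>l$.

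The map $s\mapsto\E[\rho(\eps_i/s)]$ decreases continuously and strictly from $1$ to $-1$. Let $s$ be its root, and put
\[
Y_i=\log(\eps_i/s),\qquad\vartheta^*=(s\omega_0,s\alpha_0,\beta_0,s\psi_1),\qquad\mu^*=\E[\hat k(Y_{l+1})\mid\F_l].
\]
Then $\psi_i(\vartheta^*)=s\psi_i$, $e_i(\vartheta^*)=\eps_i/s$ and $s\alpha_0e_i(\vartheta^*)+\beta_0=A_i$.

The variables $\rho(e_i(\vartheta^*))$ have mean zero and lie in $[-1,1]$. By Hoeffding's lemma, the exponential of $1/L$ times the left side of (\ref{eq:C1}) has mean at most one at $\vartheta^*$. So (\ref{eq:C1}) fails there with probability at most $\gamma$. Since $|\hat k|\leq L^2$, Hoeffding's inequality gives the same bound for (\ref{eq:C2}). Thus
\begin{equation}\label{eq:cover}
P\big((\vartheta^*,\mu^*)\notin\C\mid\F_l\big)\leq2\gamma\qquad\text{for every }P\in\mathcal{P}.
\end{equation}

At $(\vartheta^*,\mu^*)$ we have $\E[Z_i\mid\F_{i-1}]=\E[\min(A_i,l^{1/3})]-1$, with $l$ held fixed. Under (i) this is at most zero. Under (ii), put $\bar A_i=A_i/(\alpha_0+\beta_0)\leq A_i$. This is a convex combination of $\eps_i$ and $1$, so $\E[\bar A_i]=1$ and $\E[\bar A_i^3]\leq B$. Hence
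\[
\E[\min(A_i,l^{1/3})]\geq1-\E[(\bar A_i-l^{1/3})_+]\geq1-Bl^{-2/3}.
\]
In both cases $z_j$ has nonpositive conditional mean.

The stake in (\ref{eq:W}) is predictable and lies in $[0,W_{j-1}/b]$. So the wealth at $(\vartheta^*,\mu^*)$ is a nonnegative supermartingale. By Ville's inequality, it ever reaches $1-\gamma$ with probability at most $(\eta-3\gamma)/(1-\gamma)\leq\eta-2\gamma$. A rejection requires either this event or the one in (\ref{eq:cover}).\qed

\section{Auxiliary Lemmas}

The first lemma is deterministic. It therefore applies to all members of $\C$ at once.

\begin{lemma}\label{lem:hedge}
There is an absolute constant $c_1>0$ with the following property. If $b\leq c_1\gamma^3$, $Q_j\leq1+\gamma$ and
\[
S_j-c_\gamma\geq\{2(1+2\gamma-Q_j)\log(1/\gamma)\}^{1/2},
\]
then $W_j\geq1-\gamma$.
\end{lemma}

\pf For $v\leq1+\gamma$ we have $\partial_vU=-\partial_y^2U/2$, and $|\partial_y^rU|\leq C\gamma^{-r/2}$ for $1\leq r\leq4$. For $|z|\leq1$ and $v+z^2\leq1+\gamma$, Taylor's formula gives
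\[
|U(v+z^2,y+z)-U(v,y)-z\,\partial_yU(v,y)|\leq C\gamma^{-2}|z|^3 .
\]
Choose $c_1\leq1/2$ with $2Cc_1\leq1/2$. We show by induction that, for $i\leq j$,
\[
|W_i-U(Q_i,S_i)|\leq C\gamma^{-2}bQ_i\leq\gamma/2 .
\]
If this holds at $i-1$, then $W_{i-1}\geq\gamma/2$, so $W_{i-1}/b\geq\gamma^{-2}\geq\partial_yU$. The stake is then $\partial_yU$, and the Taylor bound gives the claim at $i$.

Finally, $\Phi(\sqrt{2\log(1/\gamma)})\geq1-\gamma$, so $U(Q_j,S_j)\geq1$.\qed

In Lemmas \ref{lem:basic}--\ref{lem:expand}, Assumption R holds and Steps 1--3 are carried out with a \emph{deterministic} $l\to\infty$. We write $X_l=O_*(a_l)$ if $X_l/(a_ll^\zeta)\to0$ in probability for every $\zeta>0$. Powers of $L$ are absorbed by this notation.

\begin{lemma}\label{lem:basic}
\emph{(a)} With probability $1-O(1/l)$, the following hold for all $1\leq i\leq l^2$ and all $\theta$ in a fixed neighbourhood of $\theta_0$. Both $x_i$ and $\bar\psi_i(\theta)$ lie in $[l^{-C},l^C]$, and the derivatives of $\log\bar\psi_i(\theta)$ of orders one and two are bounded by $CL$ and $CL^2$.

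\emph{(b)} $G_i$ has all moments. If $F_i$ is a polynomial in $G_i$, then $\max_{j\leq n}|\sum_{i\leq j}(F_i-\E[F_i])|=O_p(\sqrt{n\log n})$.

\emph{(c)} The vector $X_i=(1,x_i,\psi_i)'/\psi_{i+1}$ is bounded, and $\E[X_iX_i']$ and $\Omega$ are nonsingular.
\end{lemma}

\pf Choose $r\in(0,1)$ with $\E[A_i^r]<1$. Then $\E[\psi_i^r]$, $\E[x_i^r]$ and $\E[x_i^{-a}]$ are finite.

(a) By Markov's inequality, with probability $1-O(1/l)$ we have $(l+|i|)^{-C}\leq x_i\leq(l+|i|)^C$ for all integers $i$. Near $\theta_0$, all coordinates are bounded away from zero and $\beta$ is bounded away from one. The terms with $j>CL$ then contribute $o(1)$ to $\bar\psi_i(\theta)\geq\omega$ and to its derivatives. Each differentiation multiplies each remaining term by at most $CL$.

(b) Part (a), applied for all large $l$, shows that $G_i$ has exponential tails. Replace the innovations before time $i-k$ by an independent copy, and mark the resulting variables by $\dagger$. Since $\psi_{j+1}=\omega_0+A_j\psi_j$,
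\begin{equation}\label{eq:couple}
\E|\psi_j-\psi_j^\dagger|^r\leq C\varrho^{\,j-i+k},\qquad j\geq i-k .
\end{equation}
Now $\psi_iG_i=\sum_{j\geq0}\beta_0^j(1,x_{i-1-j},\psi_{i-1-j})'$ and $\psi_i\geq\omega_0$. So a fractional moment of $G_i-G_i^\dagger$ is $O(\varrho^k)$, and by interpolation $\|F_i-F_i^\dagger\|_2\leq C\varrho^k$.

With $k=\lceil C\log n\rceil$ we may therefore replace $F_i$ by its conditional mean given $\eps_{i-1},\dots,\eps_{i-k}$. Split the sum into $k$ sums of independent terms and apply Doob's $L^2$ inequality to each.

(c) Boundedness follows from (\ref{eq:model}). If $u_1+u_2\psi_i\eps_i+u_3\psi_i=0$ almost surely, then $u=0$, because $\eps_i$ and $\psi_i$ are independent and nondegenerate. The claim for $\Omega$ follows from $\psi_{i+1}G_{i+1}=(1,x_i,\psi_i)'+\beta_0\psi_iG_i$.\qed

Let $\E^\circ$ and $\Var^\circ$ denote moments of a fresh copy $(Y,k)$ of $(Y_i,k_i)$, with the pilot held fixed. Put $V_l=\alpha_0^2\sigma^2+\E[w_i^2]\,\Var^\circ[\hat k(Y)]$.

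\begin{lemma}\label{lem:pilot}
We have
\begin{gather*}
\max_{l/2<i\leq l^2}\big(|\log(\hat\psi_i/s\psi_i)|+|\hat w_i-w_i|\big)=O_*(l^{-1/2}),\qquad\E^\circ[\hat k'(Y)]=1+O_*(l^{-1/2}),\\
\E^\circ[(\hat k(Y)-k/I)^2]\to_p0,\qquad\hat V-V_l=O_*(l^{-1/3}),\qquad V_l\to_pV .
\end{gather*}
\end{lemma}

\pf For $i>l/2$, the effect of the initialization on $\tilde\psi_i$ and its gradient is exponentially small. By (F1) and Lemma~\ref{lem:basic}(a), $\log(\hat\eps_i/\eps_i)$ and $\hat G_i-G_i$ are $O_*(l^{-1/2})$, uniformly over the stated range. Lemma~\ref{lem:basic}(b) gives the same rate for $\hat\Omega-\Omega$. It also holds for $\hat s-s$, since the estimating equation is monotone, has bounded terms, and has a nonzero expected derivative. The clipping is inactive w.h.p., because $|w_i|\leq CL$. This proves the first claim.

The variable $Y$ has exponential tails, so its distribution function $F$ satisfies $\int\sqrt{F(1-F)}<\infty$. Hence the $L^1$ Wasserstein distance between $F$ and the empirical law of the $\hat Y_i$ is $O_*(l^{-1/2})$. For admissible $K$, the functions $K$, $K^2$ and $K'$ are $2L^2$-Lipschitz. Their sample means thus differ from their $\E^\circ$ means by $O_*(l^{-1/2})$, uniformly in $K$.

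Integration by parts gives $\E^\circ[K'(Y)]=\E^\circ[K(Y)k]$, and so
\[
\E^\circ[K(Y)^2-2K'(Y)]=\E^\circ[(K(Y)-k)^2]-I .
\]
Smooth compactly supported functions are dense in $L^2(F)$, and each is admissible for large $l$. Therefore $\E^\circ[(\hat K(Y)-k)^2]\to_p0$ and $\E_l[\hat K'(\hat Y_i)]\to_pI$. The remaining claims follow, using $\Var_l[\eps_i]-\sigma^2=O_p(l^{-1/3})$, which holds because $\E[\eps_i^3]<\infty$.\qed

For a candidate $\vartheta$, put $\Delta=(\omega/s,\alpha/s,\beta)'-\theta_0$ and $R_i=\psi_i(\vartheta)/(s\psi_i)$. The next lemma shows that $\C$ shrinks, although no bound is imposed on the candidates.

\begin{lemma}\label{lem:C}
Uniformly over $\C$ and $2l<i\leq l^2$,
\[
|\Delta|+|\mu-\mu^*|=O_*(l^{-1/2}),\qquad\log R_i=\Delta'G_i+O_*(l^{-1}).
\]
\end{lemma}

\pf Sums in this proof run over $l<i\leq2l$. We first show that, uniformly over all candidates,
\begin{equation}\label{eq:drift}
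\sum d_i(\vartheta)\rho(e_i(\vartheta))\geq c\sum d_i(\vartheta)^2-O_*(1).
\end{equation}

\emph{One predictable sequence.} Let $\bar\rho(z)=\E[\rho(z\eps_i/s)]$. The ratio $\bar\rho/\rho$ is continuous and positive, with positive finite limits at $0$, $1$ and $\infty$. It therefore lies in an interval $[2c_2,C]$ with $c_2>0$.

Let $\phi_i>0$ be predictable for $i_0\leq i\leq2l$, where $i_0>l$ is fixed. Put $d_i=\rho(\hat\psi_i/\phi_i)$ and $\zeta_i=|\log(\hat\psi_i/s\psi_i)|$. Since $\rho(e^y)=\tanh(y/2)$, we have $|d_i-\rho(s\psi_i/\phi_i)|\leq\zeta_i$. Hence
\[
\E[d_i\rho(x_i/\phi_i)\mid\F_{i-1}]=d_i\,\bar\rho(s\psi_i/\phi_i)\geq c_2d_i^2-C\zeta_i^2 .
\]
By Hoeffding's lemma and Markov's inequality, outside an event of probability $e^{-L^2}$,
\begin{equation}\label{eq:one}
\sum_{i\geq i_0}d_i\rho(x_i/\phi_i)\geq\frac{c_2}{2}\sum_{i\geq i_0}d_i^2-\frac{L^2}{c_2}-C\sum\zeta_i^2 .
\end{equation}
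The last sum is $O_*(1)$ by Lemma~\ref{lem:pilot}.

\emph{A net.} W.h.p., $x_i$ and $\hat\psi_i$ lie in $[l^{-C_1},l^{C_1}]$ for $l<i\leq2l$, for some constant $C_1$. Put $H=l^{C_1+1}$. Consider all ACD recursions started at an index $i_0\in(l,2l]$ whose starting value and three coefficients belong to
\[
\{e^{j/l^3}:j\in\mathbb{Z}\}\cap[e^{-l^2},eH^3].
\]
There are $O(l^{21})$ of them. So w.h.p.\ (\ref{eq:one}) holds for all of them.

\emph{An arbitrary candidate.} Call $i$ \emph{remote} if $\psi_i(\vartheta)\notin[1/H,H]$. At a remote index, $d_i(\vartheta)$ and $\rho(e_i(\vartheta))$ are both close to $1$ or both close to $-1$. Their product is then at least $d_i(\vartheta)^2/2$. If all indices are remote, (\ref{eq:drift}) follows. Otherwise let $i_0$ be the first one that is not. If $\max(\omega,\alpha,\beta)>H^3$, every later index is remote, and (\ref{eq:drift}) follows again.

In the remaining case, $\psi_i(\vartheta)$ for $i\geq i_0$ is a polynomial in $(\omega,\alpha,\beta,\psi_{i_0}(\vartheta))\in[0,H^3]^4$. It has at most $2l+1$ terms, degree at most $l+1$, and coefficients in $[0,l^{C_1}]$. Raising any coordinate below $e^{-l^2}$ to that value changes it by at most $e^{-l^2+O(l\log l)}$. Rounding up to the grid then multiplies it by $e^{O(l^{-2})}$. Thus $d_i$ and $\rho(e_i)$ change by $O(l^{-2})$. Combining (\ref{eq:one}) for the resulting net point with the bound at remote indices proves (\ref{eq:drift}).

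\emph{Parameters.} By (\ref{eq:C1}), (\ref{eq:drift}) and $1/(2L)\to0$, we have $\sum d_i(\vartheta)^2=O_*(1)$ on $\C$. Consequently
\[
D:=1+\sup_{\C}\sum\rho(R_i)^2=O_*(1).
\]
For each member of $\C$, all but $9D$ indices have $R_i\in[1/2,2]$, and there $|R_i-1|\leq3|\rho(R_i)|$. Subtracting the two recursions gives
\[
\Delta'X_i=(R_{i+1}-1)-(R_i-1)\beta\psi_i/\psi_{i+1}.
\]
Also $\beta R_i\psi_i\leq R_{i+1}\psi_{i+1}$. So if $R_i$ and $R_{i+1}$ both lie in $[1/2,2]$, then
\[
|\Delta'X_i|\leq3|\rho(R_{i+1})|+12|\rho(R_i)|.
\]
By the ergodic theorem and Lemma~\ref{lem:basic}(c), w.h.p.\ the smallest eigenvalue of $\sum X_iX_i'$ exceeds $cl$, even after deleting any $18D+1$ terms. Hence $|\Delta|^2\leq CD/l$.

Next, $|\hat k(\log e_i(\vartheta))-\hat k(Y_i)|\leq CL^2|\rho(R_i)|$, and $l^{-1}\sum\hat k(Y_i)-\mu^*=O_*(l^{-1/2})$. With (\ref{eq:C2}) and the Cauchy--Schwarz inequality, this bounds $\mu-\mu^*$.

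Finally, some $i_1\in(l,3l/2]$ has $R_{i_1}\leq2$. For $i>2l$ it follows that
\[
|\psi_i(\vartheta)/s-\bar\psi_i(\theta_0+\Delta)|\leq\beta^{l/2}l^C,
\]
which is exponentially small. A Taylor expansion and Lemma~\ref{lem:basic}(a) give the claim on $\log R_i$.\qed

\begin{lemma}\label{lem:expand}
Let $\delta_0=\alpha_0+\beta_0-1$ and $Z_i^*=A_i-1+w_i(\hat k(Y_i)-\mu^*)$. Uniformly over $\C$ and $j\leq3lL$, with sums over $2l<i\leq2l+j$,
\[
\sum Z_i=\sum Z_i^*+O_*(l^{1/3}),\qquad\sum Z_i^2=j(V_l+\delta_0^2)+O_*(l^{2/3}).
\]
\end{lemma}

\pf We have $\alpha e_i(\vartheta)=(\alpha_0+\Delta_2)\eps_i/R_i$ and $\log e_i(\vartheta)=Y_i-\log R_i$. By Lemma~\ref{lem:C}, w.h.p.\ $\alpha e_i(\vartheta)+\beta\leq2A_i$ throughout. The truncation in (\ref{eq:Z}) thus changes $Z_i$ by at most $t_i=(2A_i-l^{1/3})_+$. The third moment gives $\E[t_i]\leq Cl^{-2/3}$ and $\E[t_i(1+\eps_i)]\leq Cl^{-1/3}$. With or without truncation, $|Z_i|\leq O_*(1)(1+\eps_i)$. So the truncation contributes at most the stated errors, and we now drop it.

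By Lemmas~\ref{lem:pilot} and~\ref{lem:C} and Taylor's formula, uniformly,
\begin{equation}\label{eq:taylor}
Z_i-Z_i^*=\Delta'J_i-(\mu-\mu^*)w_i+(\hat w_i-w_i)(\hat k(Y_i)-\mu^*)+O_*(l^{-1})(1+\eps_i),
\end{equation}
where $J_i=(0,\eps_i,1)'-\{\alpha_0\eps_i+w_i\hat k'(Y_i)\}G_i$. By the definition of $w_i$ and Lemma~\ref{lem:pilot},
\[
\E[J_i\mid\F_{i-1}]=g-G_iG_i'\Omega^{-1}g+O_*(l^{-1/2}).
\]
The leading term has mean zero; this is the cancellation for which $\hat w_i$ was chosen. Lemma~\ref{lem:basic}(b) and Doob's inequality now show that the partial sums of $J_i$ and of $w_i$ are $O_*(l^{1/2})$.

The third term of (\ref{eq:taylor}) does not depend on the candidate. It is a martingale difference whose conditional variances sum to $O_*(1)$, so its partial sums are $O_*(1)$ by Lenglart's inequality. Hence the partial sums of (\ref{eq:taylor}) are $O_*(1)$, which proves the first claim.

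By (\ref{eq:taylor}), $|Z_i-Z_i^*|\leq O_*(l^{-1/2})(1+\eps_i)$, so $\sum|Z_i^2-Z_i^{*2}|=O_*(l^{1/2})$. The conditional mean of $Z_i^{*2}$ is
\[
\delta_0^2+\alpha_0^2\sigma^2+w_i^2\,\Var^\circ[\hat k(Y)]+a_lw_i,
\]
where $a_l$ is $\F_l$-measurable and $|a_l|\leq CL^2$. By Lemma~\ref{lem:basic}(b), these sum to $j(V_l+\delta_0^2)+O_*(l^{1/2})$. The martingale differences $Z_i^{*2}-\E[Z_i^{*2}\mid\F_{i-1}]$ have $L^{3/2}$ norm $O(L^4)$. By Burkholder's inequality, their partial sums are $O_*(l^{2/3})$.\qed

We now return to the random $l$ of (\ref{eq:tuning}).

\begin{lemma}\label{lem:horizon}
Under Assumption R, there is a deterministic $a_t\to\infty$ with $\log(l/a_t)=O_p(1)$, and $n(t)/l\to_p\infty$. If $\alpha_0+\beta_0=1$, then also $n(t)/N_t\to_p1$ and
\[
(n(t)-2l)/m=1+O_p\big((\log t)^{-1/4}\big).
\]
\end{lemma}

\pf If $\alpha_0+\beta_0<1$, use the ergodic theorem and $a_t=t/\log t$. If $\alpha_0+\beta_0>1$, (F3) shows that $T_n/n^{1/\kappa}$ is tight in $(0,\infty)$, and we take $a_t=(t/\log t)^\kappa$.

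Let $\alpha_0+\beta_0=1$ and $\Lambda(z)=\E[\min(\psi_i,z)]$. By (F2), $\Lambda(z)\sim c_0\log z$ and $|\Lambda(z)-\Lambda(z')|\leq C|\log(z/z')|$. Put $u=n\sqrt{\log n}$ and $\psi_i^u=\min(\psi_i,u)$. Then $\PP(\max_{i\leq n}\psi_i>u)\leq Cn/u\to0$ and $\E[(\psi_i^u)^2]\leq Cu$.

By (\ref{eq:couple}), the covariance of $\psi_i^u$ and $\psi_{i+j}^u$ is at most $C\min(u,u^2\varrho^j)$ in absolute value. So $\sum_{i\leq n}\psi_i^u$ has variance at most $Cnu\log u\leq Cn^2(\log n)^{3/2}$. The martingale $\sum_{i\leq n}\psi_i^u(\eps_i-1)$ has variance at most $Cnu$. As $\Lambda(u)-\Lambda(n)=O(\log\log n)$,
\[
T_n=n\Lambda(n)\big\{1+O_p((\log n)^{-1/4})\big\}.
\]

Since $T_n$ is increasing, w.h.p.\ $l$ lies in $[a_t/2,5a_t]$ with $a_t=t/(c_0\log^2t)$. This interval contains at most four powers of two, so the last display also holds at $n=l$. For $t/\log^3t\leq n\leq t$ we have $\Lambda(n)=\Lambda(t)+O(\log\log t)$. It follows, again by monotonicity, that both $n(t)$ and $m=lt/T_l$ equal
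\[
\frac{t}{\Lambda(t)}\big\{1+O_p((\log t)^{-1/4})\big\}.
\]
Finally, $l/m=O_p(1/\log t)$.\qed

With probability arbitrarily close to one, $l$ is thus one of a bounded number of deterministic powers of two. Lemmas~\ref{lem:pilot}--\ref{lem:expand} therefore hold for the random $l$ as well.

\section{Proofs of Theorems \ref{thm:power} and \ref{thm:bound} and Corollary \ref{cor:t}}

\subsection{Local asymptotic normality}

Let Assumption R hold with $\alpha_0+\beta_0=1$. Fix $\lambda>1$, and put $\bar n=\lceil\lambda N_t\rceil$ and $\ell_i=h'G_ik_i+\chi(\eps_i)$. We claim that, under $P_0$, the log-likelihood ratio of $P_{t,h,\chi}$ to $P_0$ for $(\psi_1,x_1,\dots,x_{\bar n})$ is
\begin{equation}\label{eq:LAN}
N_t^{-1/2}\sum_{i\leq\bar n}\ell_i-\frac\lambda2\E[\ell_i^2]+o_p(1).
\end{equation}

The family of densities $p(y-r)\{1+\tau\chi(e^{y-r})\}$ is differentiable in quadratic mean at $(r,\tau)=(0,0)$, with score $(k_i,\chi(\eps_i))$. This follows from $I<\infty$ and the continuity of translations in $L^2$. Under the alternative, the conditional density of $\log x_i$, centred at the log of the null recursion, is the member of this family with $\tau=N_t^{-1/2}$ and $r=r_i$. Here $r_i$ is the log ratio of the two recursions, both started at $\psi_1$.

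The bounds of Lemma~\ref{lem:basic}(a) and the geometric decay of the initial effect give $\max_{i\leq\bar n}|r_i|\to_p0$ and $\sum_{i\leq\bar n}(r_i-h'G_i/\sqrt{N_t})^2\to_p0$. So the square root of the $i$th conditional likelihood ratio is $1+\ell_i/(2\sqrt{N_t})$, up to remainders whose conditional second moments sum to $o_p(1)$. The conditional laws are mutually absolutely continuous, and the $\ell_i$ are stationary, ergodic, square integrable martingale differences. The standard expansion of such a product (Swensen, 1985, Lemma 1) gives (\ref{eq:LAN}).

In particular, the two laws of $(\psi_1,x_1,\dots,x_{\bar n})$ are contiguous. The event $\{T_{\bar n}>t\}$ therefore has probability tending to one under both. On it, the data are a function of $x_1,\dots,x_{\bar n}$. We also record that $\E[k_i]=0$ and $\E[k_i\eps_i]=1$, by integration by parts.

\subsection{Proof of Theorem \ref{thm:power}}

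We treat $\Tle$. For $\Tge$ the signs are reversed, and the term $Bl^{-2/3}$ changes the sums in Lemma~\ref{lem:expand} by no more than the stated errors. By Lemma~\ref{lem:horizon} and (\ref{eq:cover}), w.h.p.\ $n(t)>3l$ and $\C$ is nonempty. Moreover $b=O_*(l^{-1/6})$, so w.h.p.\ $b\leq c_1\gamma^3$.

(i) Take $j=\lfloor l^{3/4}\rfloor$. The $Z_i^*-\delta_0$ are martingale differences with variance $O(L^4)$. By Lemma~\ref{lem:expand}, $\sum Z_i=j\delta_0(1+o_p(1))$ and $\sum Z_i^2=O_p(j)$, uniformly over $\C$. Since $l\leq m\leq lL$ and $\hat V\to_pV$, w.h.p.\ $Q_j\leq1$ and $S_j\geq l^{1/5}$ on all of $\C$. Lemma~\ref{lem:hedge} gives a rejection.

(ii) Work first under $P_0$, and put
\[
\xi_i=\alpha_0(\eps_i-1)+w_ik_i/I,\qquad\Xi_t=(N_tV)^{-1/2}\sum_{i\leq N_t}\xi_i .
\]
The $\xi_i$ are stationary ergodic martingale differences. Their variance is $V$, because $\E[w_i]=0$. Hence $\Xi_t\to_d\operatorname{N}(0,1)$.

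Take $j=n(t)-2l$, which is at most $3lL$ w.h.p. By Lemmas~\ref{lem:pilot}, \ref{lem:expand} and~\ref{lem:horizon},
\[
\sup_\C|Q_j-1|=O_p(L^{-1/4})=o_p(\gamma).
\]
The terms $Z_i^*-\xi_i=w_i(\hat k(Y_i)-\mu^*-k_i/I)$ are martingale differences. By Lemma~\ref{lem:pilot}, their conditional variances over $2l<i\leq2N_t$ sum to $o_p(N_t)$. Their partial sums are therefore $o_p(\sqrt{N_t})$.

Since $l/N_t\to_p0$ and $n(t)/N_t\to_p1$, Doob's inequality lets us replace the range $(2l,n(t)]$ by $(0,N_t]$ in the sum of the $\xi_i$. With Lemma~\ref{lem:expand} and $m\hat V/(N_tV)\to_p1$, this gives
\[
\sup_\C|S_j-\Xi_t|\to_p0 .
\]

Now $c_\gamma\to_pq_\eta$ and $\gamma\log(1/\gamma)\to_p0$. By Lemma~\ref{lem:hedge}, the probability that $\Xi_t>q_\eta$ while $\Tle$ does not reject tends to zero. On the other hand, $P_0(\Xi_t>q_\eta)\to\eta$, and $P_0(\Tle\text{ rejects})\leq\eta$ by Theorem~\ref{thm:size}. So the rejection event and $\{\Xi_t>q_\eta\}$ differ by a set of vanishing $P_0$-probability. By contiguity, the same is true under $P_{t,h,\chi}$.

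Finally,
\[
\E[\xi_i\ell_i]=\E[(\alpha_0+w_i)h'G_i]=g'h .
\]
By (\ref{eq:LAN}) and Le Cam's third lemma, $\Xi_t\to_d\operatorname{N}(g'h/\sqrt V,1)$ under $P_{t,h,\chi}$.\qed

\subsection{Proof of Theorem \ref{thm:bound}}

Apply the Neyman--Pearson lemma with (\ref{eq:LAN}) and let $\lambda\downarrow1$. The limiting power against $P_{t,h,\chi}$ is then at most $\Phi(\E[\ell_i^2]^{1/2}-q_\eta)$.

Both $w_i$ and the constant $1$ are linear in $G_i$. We may therefore choose $h$ with
\[
h'G_i=(\delta/V)(w_i/I+\alpha_0\sigma^2).
\]
For this choice, $g'h=\E[(\alpha_0+w_i)h'G_i]=\delta$. The function $\chi^*(\eps_i)=(\delta\alpha_0/V)(\eps_i-1-\sigma^2k_i)$ is orthogonal to $1$ and to $\eps_i$. With $\chi=\chi^*$ we would have $\ell_i=\delta\xi_i/V$ and $\E[\ell_i^2]=\delta^2/V$.

It remains to approximate $\chi^*$ in $L^2$ by bounded functions with the same two orthogonality properties. Truncate $\chi^*$, and restore the two constraints by adding a multiple of $1$ and a multiple of $\mathbb{I}(\eps_i>1)$. Both multiples vanish as the truncation level grows.\qed

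\subsection{Proof of Corollary \ref{cor:t}}

The score expansion behind Theorem 3.1 of CMRV shows that, under $P_0$, their $t$ statistic equals
\[
(N_tV_Q)^{-1/2}\sum_{i\leq N_t}(\alpha_0+w_i)(\eps_i-1)+o_p(1).
\]
The covariance of the summand with $\ell_i$ is $g'h$, so Le Cam's third lemma gives the local power. The formula for $V_Q-V$ follows from (\ref{eq:V}).

If $w_i=0$ almost surely, then $g=\E[(\alpha_0+w_i)G_i]=\alpha_0\E[G_i]$. This is impossible, since the first coordinate of $G_i$ is positive and that of $g$ is zero. Hence $g'\Omega^{-1}g>\alpha_0^2$.

By the Cauchy--Schwarz inequality, $1=\E[k_i(\eps_i-1)]^2\leq I\sigma^2$. Equality holds if and only if $k_i=(\eps_i-1)/\sigma^2$, that is, $p(y)\propto\exp\{(y-e^y)/\sigma^2\}$. This is the density of the logarithm of a gamma variable with mean one.\qed

\end{document}
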